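# Web-Safeness of SPARQL Property Path Queries: An Exact Test for Tame Patterns and Undecidability in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the context-based semantics of Hartig and Pirrò, a SPARQL pattern built from property paths with AND, UNION and OPT is *Web-safe* if its result over every finite Web of Linked Data can be computed by finitely many IRI lookups. They proposed a syntactic condition as sufficient for Web-safeness and asked whether some decidable condition is both sufficient and necessary. We show that none is: Web-safeness is undecidable, already for patterns with two occurrences of OPT. We also give a decidable condition that is sufficient for all patterns and necessary for *tame* patterns. These include all weakly well-designed patterns and all patterns in which no right operand of OPT contains OPT. Web-safeness is ExpSpace-complete for tame patterns and PSpace-complete for OPT-free patterns.

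## 1 Introduction

A system that queries Linked Data on the Web obtains its data by looking up IRIs. It has no list of all documents, so it cannot answer every query completely. It can find out whom Tim claims to know, for instance, but not who claims to know Tim.

Hartig and Pirrò [12] made this distinction precise for SPARQL with property paths (PPs). They defined a context-based multiset semantics and called a graph pattern *Web-safe* if finitely many lookups always suffice to evaluate it. Their main theorem states that a pattern is Web-safe if all its variables are "conditionally Web-bounded". They noted that this condition is not necessary and left the following question open: *Is there a decidable condition that is both sufficient and necessary for Web-safeness?* We settle this question for their language and semantics. Our contributions are as follows.

1. We characterize Web-safeness semantically: a pattern is Web-safe exactly if its result depends only on the data reachable from its constants (Proposition 1). The characterization also shows that the condition of [12], as stated there, accepts some patterns that are not Web-safe.
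2. We give a decidable condition that is sufficient for all graph patterns and also necessary for the class of *tame* patterns. Deciding Web-safeness is ExpSpace-complete for tame patterns and PSpace-complete for OPT-free patterns (Theorem 1).
3. We prove that no decidable, or even semi-decidable, condition is exact for all patterns. This holds for triple patterns combined by AND and two occurrences of OPT, and for triple patterns combined by OPT alone (Theorem 2). Patterns with one OPT are tame, so the number two is optimal.

Section 2 reviews earlier work and Section 3 fixes the definitions. Sections 4, 5 and 6 present the three contributions in turn, and Section 7 concludes. The longer constructions are in the Appendix.

## 2 Related Work

Computability of queries over a Web that can only be browsed was studied by Abiteboul and Vianu [1] and, for Linked Data, by Hartig [10]. The work closest to ours is [12], which has a journal version [13]. Our statements about it refer to the extended version on arXiv. Hartig and Pérez [11] give a sufficient condition for an analogous notion in the language LDQL. We know of no earlier exact test or undecidability result for Web-safeness under context-based semantics.

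Lookups are a form of limited access pattern. Answerability under such patterns is well studied for relational queries under set semantics [16, 18], and Proposition 1 is the counterpart of *access determinacy* [2]. Our setting adds multiplicities, recursion and the non-monotone operator OPT. We reduce it to containment of conjunctive two-way regular path queries [5, 7, 8]. One step reads multiplicities as polynomials in the numbers of copies of data items, a classical device in the study of multiset equivalence (see [6]).

Well-designed patterns are due to Pérez et al. [19], and weakly well-designed patterns to Kaminski and Kostylev [14]. Our undecidability proof draws on three earlier ideas. Buil-Aranda et al. [3] relate safe evaluation to the question whether a variable is always bound, which they prove undecidable for SPARQL with filters. Kaminski and Kostylev [15] use conflicting bindings of one variable to detect that an optional part has matched. Buneman et al. [4] encode word equations as path constraints.

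## 3 Formal Framework

This section recalls the language and the semantics of [12].

### 3.1 Preliminaries

A *term* is an IRI, a blank node or a literal. There are infinitely many of each kind. *PP expressions* are given by the following grammar, where $u,u_1,\dots,u_n$ are IRIs:

$$e ::= u \;\mid\; !(u_1|\dots|u_n) \;\mid\; {}^\wedge e \;\mid\; e/e \;\mid\; (e|e) \;\mid\; e^*.$$

A *PP pattern* is a tuple $\langle\alpha,e,\beta\rangle$ in which $\alpha$ and $\beta$ are IRIs, literals or variables. It is a *triple pattern* if $e$ is an IRI. *Graph patterns* are built from PP patterns with AND, UNION and OPT. We write $V(P)$ for the variables of $P$, $\mathrm{con}(P)$ for all its IRIs and literals (including those inside expressions), and $|P|$ for its size.

The set $\mathrm{SBV}(P)$ of *strongly bound variables* is $V(P)$ for a PP pattern. For $P_1$ AND $P_2$, $P_1$ UNION $P_2$ and $P_1$ OPT $P_2$ it is, respectively, $\mathrm{SBV}(P_1)\cup\mathrm{SBV}(P_2)$, $\mathrm{SBV}(P_1)\cap\mathrm{SBV}(P_2)$ and $\mathrm{SBV}(P_1)$.

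A *mapping* $\mu$ is a finite partial function from variables to terms. We put $\mu(\alpha)=\alpha$ for a constant $\alpha$. For a set $X$ of variables, $\mu|_X$ is the restriction of $\mu$ to $X\cap\mathrm{dom}(\mu)$, and $\mu(X)$ is the range of $\mu|_X$. Two mappings are *compatible* if they agree wherever both are defined.

We use three operators on multisets of mappings. The union $M_1\sqcup M_2$ adds multiplicities. In the join $M_1\bowtie M_2$, each compatible pair $\mu_1,\mu_2$ contributes the product of its multiplicities to $\mu_1\cup\mu_2$. The difference $M_1\setminus M_2$ keeps, with their multiplicities, the mappings of $M_1$ that are compatible with no mapping of $M_2$.

We also need queries over finite edge-labelled graphs. A Boolean *C2RPQ* is an existentially closed conjunction of atoms. Each atom says that two nodes are joined by a walk with a label in a given regular language, where edges may be traversed in either direction. A *UC2RPQ* is a finite disjunction of C2RPQs. We write $\Gamma\subseteq\Delta$ if every graph that satisfies $\Gamma$ satisfies $\Delta$.

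### 3.2 Data Model and Semantics

A *Web of Linked Data* (WoLD) is a tuple $W=\langle D,\mathit{data},\mathit{adoc}\rangle$. Here $D$ is a finite set of documents, $\mathit{data}$ assigns a finite set of RDF triples to each document, and $\mathit{adoc}$ is a partial map from IRIs to documents. A *lookup* of $u$ returns $\mathit{data}(\mathit{adoc}(u))$, or fails if $\mathit{adoc}(u)$ is undefined.

The *context* $C^W(u)$ consists of the triples with subject $u$ that the lookup of $u$ returns. It is empty if the lookup fails or $u$ is not an IRI. Let $G_W$ be the union of all contexts. Let $T_W$, written $\mathrm{terms}(W)$ in [12], be the set of terms that occur in the triples of the documents. When we specify a WoLD by listing triples, each triple is placed in a document retrieved by its subject.

The result $[\![P]\!]_W$ is a multiset of mappings, called *solutions*. We write $\mathrm{card}^P_W(\mu)$ for the multiplicity of $\mu$, which is 0 if $\mu$ is not a solution. The solutions of a PP pattern have exactly its variables as their domain and are defined as follows.

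- $\mu$ solves $\langle\alpha,u,\beta\rangle$ if $\langle\mu(\alpha),u,\mu(\beta)\rangle\in G_W$. It solves $\langle\alpha,!(u_1|\dots|u_n),\beta\rangle$ if this holds for some $u\notin\{u_1,\dots,u_n\}$. The multiplicity is 1.
- $\langle\alpha,{}^\wedge e,\beta\rangle$ has the result of $\langle\beta,e,\alpha\rangle$.
- $\langle\alpha,(e_1|e_2),\beta\rangle$ has the result of $\langle\alpha,e_1,\beta\rangle$ UNION $\langle\alpha,e_2,\beta\rangle$.
- $\langle\alpha,e_1/e_2,\beta\rangle$ has the result of $\langle\alpha,e_1,?v\rangle$ AND $\langle ?v,e_2,\beta\rangle$, with the fresh variable $?v$ projected away and multiplicities added.
- $\mu$ solves $\langle\alpha,e^*,\beta\rangle$, with multiplicity 1, if $(\mu(\alpha),\mu(\beta))$ lies in the reflexive transitive closure, over all terms, of the relation defined by $\langle ?x,e,?y\rangle$. If $\alpha$ and $\beta$ are both variables, $\mu(\alpha)\in T_W$ is also required.

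The operators AND, UNION and OPT are evaluated as $M_1\bowtie M_2$, $M_1\sqcup M_2$ and $(M_1\bowtie M_2)\sqcup(M_1\setminus M_2)$. Every solution of $P$ binds all of $\mathrm{SBV}(P)$. The result depends only on $G_W$ and $T_W$. Evaluation commutes with permutations of the terms that preserve their kind and fix $\mathrm{con}(P)$.

**Definition 1** ([12]). A graph pattern $P$ is *Web-safe* if some algorithm, whose only access to $W$ is by lookups, computes $[\![P]\!]_W$ for every WoLD $W$ with finitely many lookups.

## 4 A Semantic Characterization of Web-Safeness

We first remove the quantification over algorithms from Definition 1.

### 4.1 Locality

Let $K$ be a finite set of terms. Let $R_K(W)$ be the least set that contains $K$ and, with each $s$, all terms of the triples in $C^W(s)$. We write $W\equiv_K W'$ if $C^W(s)=C^{W'}(s)$ for all $s\in R_K(W)$. Let $W^K$ be the WoLD specified by the triples in these contexts. The following facts are immediate from the definitions.

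- **(F1)** $\equiv_K$ is an equivalence relation, $W\equiv_K W^K$, and $W\equiv_K W'$ implies $W^K=W'^K$.
- **(F2)** If $W\equiv_K W'$ and $K'\subseteq R_K(W)$, then $W\equiv_{K'}W'$.
- **(F3)** Solutions of $P$ over $W$ take their values in $T_W\cup\mathrm{con}(P)$. Hence, if $\mathrm{con}(P)\subseteq K$, solutions over $W^K$ take their values in $R_K(W)$.

**Definition 2.** Let $X$ be a set of variables. A graph pattern $P$ is *$X$-local* if $\mathrm{card}^P_W(\mu)=\mathrm{card}^P_{W'}(\mu)$ for all $\mu$ and all $W\equiv_K W'$, where $K=\mathrm{con}(P)\cup\mu(X)$.

By (F1), it suffices to compare $W$ with $W^K$.

**Proposition 1.** *A graph pattern is Web-safe if and only if it is $\emptyset$-local.*

*Proof.* Let $K=\mathrm{con}(P)$. If $P$ is $\emptyset$-local, an algorithm can crawl the finite set $R_K(W)$, build $W^K$ and evaluate $P$ there.

Conversely, let an algorithm for $P$ be given. Fix $W$ and put $R=R_K(W)$. On $W^K$ the algorithm looks up a finite set $F$ of IRIs. Choose a permutation $\pi$ of the IRIs that fixes those in $R$ and moves every IRI of $T_W\setminus R$ out of $F$.

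Let $W_1$ be specified by the triples $\pi(G_W)$, with one more document that holds the $\pi$-images of all triples of $W$. This document is retrieved by a fresh IRI outside $F$. Then $G_{W_1}=\pi(G_W)$ and $T_{W_1}=\pi(T_W)$.

Every lookup of an IRI in $F$ has the same outcome in $W_1$ and in $W^K$. The algorithm therefore runs identically on both, and
$$[\![P]\!]_{W^K}=[\![P]\!]_{W_1}=\pi([\![P]\!]_W).$$
By (F3), $\pi^{-1}$ fixes the left-hand side. Thus $[\![P]\!]_W=[\![P]\!]_{W^K}$. ∎

**Example 1.** Theorem 1 of [12] asserts that $P$ is Web-safe if $\mathrm{CBV}(P\,|\,\emptyset)=V(P)$, where the set $\mathrm{CBV}(P\,|\,\emptyset)\subseteq V(P)$ is given by the rules of Definition 5 in that paper. The following three patterns satisfy this condition but are not Web-safe. In each case $t$ is a fresh IRI, so triples with subject $t$ are unreachable.

1. $\langle a,{}^\wedge p/p,b\rangle$ satisfies the condition because it has no variables. Its result is empty over the empty WoLD. It becomes nonempty when $\langle t,p,a\rangle$ and $\langle t,p,b\rangle$ are added.
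2. $\langle a,p^*/q^*,?y\rangle$ satisfies it by rules 1, 4, 8 and 11. Its result is empty over the empty WoLD, since $a\notin T_W$. Adding $\langle t,p,a\rangle$ creates the solution $?y\mapsto a$.
3. $\langle a,p,?x\rangle$ AND $(\langle a,p,?y\rangle$ OPT $\langle ?x,q,?z\rangle)$ satisfies it by rules 1, 11 and 15. It has a solution over the single triple $\langle a,p,a\rangle$, and none after $\langle t,q,t\rangle$ is added.

**Example 2.** The condition of [12] rejects both of the patterns
$$\langle a,p,?x\rangle\text{ AND }\langle a,(p|{}^\wedge p)^*,?x\rangle,\qquad \langle a,p,?x\rangle\text{ OPT }\langle b,(p|{}^\wedge p)^*,?x\rangle.$$
Each is equivalent to its left operand and hence Web-safe. In the first, one path implies the other. In the second, unreachable data may move a solution from the difference to the join, but the two changes cancel. An exact test has to recognize both effects.

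### 4.2 Composition Rules

The next lemma adapts the rules of [12] for passing bindings between operands. As the third pattern of Example 1 shows, bindings from outside an OPT cannot in general be passed to its right operand.

**Lemma 1.**

- (a) *A triple pattern is $X$-local if its subject is a constant or belongs to $X$.*
- (b) *An $X$-local pattern is $X'$-local for every $X'\supseteq X$.*
- (c) *If $P_1$ and $P_2$ are $X$-local, so is $P_1$ UNION $P_2$.*
- (d) *If $P_1$ is $X$-local and $P_2$ is $(X\cup\mathrm{SBV}(P_1))$-local, then $P_1$ AND $P_2$ and $P_2$ AND $P_1$ are $X$-local.*
- (e) *If $P_1$ is $X$-local and $P_2$ is $\mathrm{SBV}(P_1)$-local, then $P_1$ OPT $P_2$ is $X$-local.*

*Proof.* In (a), the only relevant context is that of an element of $K$. Parts (b) and (c) follow from (F2).

For (d) and (e), let $P$ be the compound pattern. Fix $\mu$ and $W$, and put $K=\mathrm{con}(P)\cup\mu(X)$ and $R=R_K(W)$. By (F2), if a sub-pattern is $Y$-local and $\mu'(Y)\subseteq R$, then $\mu'$ has the same multiplicity for that sub-pattern over $W$ and $W^K$.

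This applies to $P_1$ and every restriction $\mu_1$ of $\mu$. If the common multiplicity is positive, then $\mu_1$ binds $\mathrm{SBV}(P_1)$, and its values lie in $R$ by (F3). Every $\mu_2$ with $\mu_1\cup\mu_2=\mu$ then satisfies $\mu_2(X\cup\mathrm{SBV}(P_1))\subseteq R$. So $\mu$ has the same multiplicity in the two joins.

For the difference in (e), suppose that $\mu$ solves $P_1$. Every $\mu_2$ compatible with $\mu$ satisfies $\mu_2(\mathrm{SBV}(P_1))\subseteq R$. It therefore solves $P_2$ over both WoLDs or over neither. ∎

## 5 An Exact Test for Tame Patterns

We now introduce a class of patterns for which locality is decidable. Together with Lemma 1, the resulting test gives a condition for arbitrary patterns.

### 5.1 Definition

Informally, a pattern is $Y$-stable if its optional parts cannot affect the bindings of the variables in $Y$.

**Definition 3.** *$Y$-stability* is defined recursively.

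- Every PP pattern is $Y$-stable.
- $Q_1$ UNION $Q_2$ is $Y$-stable if $Q_1$ and $Q_2$ are.
- $Q_1$ AND $Q_2$ is $Y$-stable if $Q_1$ is $(Y\cup V(Q_2))$-stable and $Q_2$ is $(Y\cup V(Q_1))$-stable.
- $Q_1$ OPT $Q_2$ is $Y$-stable if $Q_1$ is $Y$-stable and $Y\cap V(Q_2)\subseteq\mathrm{SBV}(Q_1)$.

A graph pattern is *tame* if, in each of its sub-patterns $P_1$ OPT $P_2$, the operand $P_2$ is $V(P_1)$-stable.

Tameness can be checked in polynomial time and places no restriction on PP expressions. It is preserved by AND and UNION, and it holds whenever no right operand of OPT contains OPT.

It also covers the weakly well-designed patterns of [14]. An occurrence of a sub-pattern *dominates* another if they lie in the left and the right operand, respectively, of the same OPT. A UNION-free pattern is *weakly well-designed* if, for each occurrence $Q$ of a sub-pattern $Q_1$ OPT $Q_2$, the variables in $V(Q_2)\setminus V(Q_1)$ appear outside $Q$ only in positions dominated by $Q$.

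**Proposition 2.** *Every weakly well-designed pattern is tame.*

*Proof.* Let $Q$ be an occurrence of a sub-pattern. Let $Y$ be a set of variables, each of which appears outside $Q$ in some position not dominated by $Q$. We show by induction that $Q$ is $Y$-stable and that $Y\cap V(Q)\subseteq\mathrm{SBV}(Q)$.

This is trivial for PP patterns. For $Q_1$ AND $Q_2$, the hypothesis applies to $Q_1$ with $Y\cup V(Q_2)$ and to $Q_2$ with $Y\cup V(Q_1)$. For $Q_1$ OPT $Q_2$, it applies to $Q_1$ with $Y$. A variable in $Y\cap V(Q_2)$ lies in $V(Q_1)$ by weak well-designedness, and hence in $\mathrm{SBV}(Q_1)$.

For a sub-pattern $P_1$ OPT $P_2$, now take $Q=P_2$ and $Y=V(P_1)$. ∎

**Definition 4.** A graph pattern is *$X$-certified* if one of the following holds.

1. It is tame and $X$-local.
2. It is $P_1$ UNION $P_2$, and both operands are $X$-certified.
3. It is $P_1$ AND $P_2$ or $P_2$ AND $P_1$, where $P_1$ is $X$-certified and $P_2$ is $(X\cup\mathrm{SBV}(P_1))$-certified.
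4. It is $P_1$ OPT $P_2$, where $P_1$ is $X$-certified and $P_2$ is $\mathrm{SBV}(P_1)$-certified.

It is *certified* if it is $\emptyset$-certified.

### 5.2 Decidability and Complexity

**Theorem 1.**

- (i) *It is decidable whether a graph pattern is certified, and every certified pattern is Web-safe.*
- (ii) *A tame pattern is Web-safe if and only if it is certified.*
- (iii) *Web-safeness is ExpSpace-complete for tame patterns, for weakly well-designed patterns, and for patterns with one OPT. It is PSpace-complete for OPT-free patterns.*

The main task is to decide the first clause of Definition 4. We express a multiplicity as a number of witnesses (Lemmas 2 and 3). We then show that a change in this number can be detected on at most $|P|$ additional terms (Lemma 4). Finally, we reduce the existence of such a change to query containment (Lemma 5).

We use two kinds of *atoms*. The atom $T(s)$ holds in $W$ if $s\in T_W$. The atom $E_e(s,t)$ holds if $G_W$ has a walk from $s$ to $t$ that matches $e$, read as a two-way regular expression. The empty walk exists at every term.

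A *branch* is a tuple $b=(V_b,Z_b,\theta_b,N_b)$. It consists of visible variables $V_b$, hidden variables $Z_b$, a conjunction $\theta_b$ of atoms, and a set $N_b$ of pairs $(Q,Y)$ of a pattern and a set of variables. Each pattern has a list of branches, in which repeated entries count separately.

- If $e$ is an IRI, a negated set or a starred expression, then $P=\langle\alpha,e,\beta\rangle$ has the single branch $(V(P),\emptyset,E_e(\alpha,\beta),\emptyset)$. The conjunct $T(\alpha)$ is added if $e$ is starred and $\alpha,\beta$ are both variables.
- UNION concatenates the two lists.
- AND combines every pair of branches. Hidden variables are renamed apart, the formulas are conjoined, and the other components are united.
- $P_1$ OPT $P_2$ has the branches of $P_1$ AND $P_2$. It also has each branch $b$ of $P_1$, with $(P_2,V_b)$ added to $N_b$.
- Inverses, alternatives and concatenations are rewritten as in Section 3.2. For a concatenation, the fresh variable is then moved from $V_b$ to $Z_b$.

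There are at most exponentially many branches. Each has $O(|P|)$ atoms and at most $|P|$ hidden variables.

A *witness* for $\mu$ in $W$ is a pair $(b,\nu)$ of a branch with $V_b=\mathrm{dom}(\mu)$ and a mapping with domain $Z_b$ that meets two conditions. First, $\theta_b$ holds under $\mu\cup\nu$. Second, for each $(Q,Y)\in N_b$, no solution of $Q$ is compatible with $\mu|_Y$.

**Lemma 2.** *The number of witnesses for $\mu$ in $W$ is $\mathrm{card}^P_W(\mu)$. Every assignment to $V_b\cup Z_b$ that satisfies $\theta_b$ takes its values in $T_W\cup\mathrm{con}(P)$.*

*Proof.* All terms on a nonempty walk lie in $T_W$. Using this, an induction on $e$ shows that the solutions of $\langle ?x,e,?y\rangle$ are the pairs $(s,t)$ with $T(s)$ and $E_e(s,t)$. The reflexive transitive closure of this relation is $E_{e^*}$. Both claims follow for the patterns in the first clause.

The other clauses mirror union, join, difference and projection of multisets. In particular, a witness for $\mu$ in a join is a pair of witnesses for mappings $\mu_1,\mu_2$ with $\mu_1\cup\mu_2=\mu$. The second claim is inherited because every variable of a branch comes from an instance of the first clause. ∎

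**Lemma 3.** *Let $P$ be tame, $b$ a branch of $P$, $(Q,Y)\in N_b$ and $\mathrm{dom}(\mu)=V_b$. The statement "$Q$ has a solution compatible with $\mu|_Y$" is equivalent, over all WoLDs, to a disjunction of existentially quantified conjunctions of atoms with parameters in $\mathrm{con}(P)\cup\mathrm{ran}(\mu)$. There are at most exponentially many disjuncts, each with $O(|P|)$ atoms.*

*Proof.* Let $Q^-$ be obtained from $Q$ by replacing every OPT sub-pattern by its left operand. We claim that if $Q$ is $Y'$-stable, then the solutions of $Q$ and of $Q^-$ have the same set of restrictions to $Y'$. We argue by induction. PP patterns and UNION are immediate.

For $Q_1$ AND $Q_2$, the restrictions to $Y'$ are determined by the restrictions of the solutions of $Q_1$ to $Y'\cup V(Q_2)$ and those of $Q_2$ to $Y'\cup V(Q_1)$. By induction, passing to $Q_1^-$ and $Q_2^-$ changes neither set.

For $Q_1$ OPT $Q_2$, every solution extends a solution of $Q_1$, and every solution of $Q_1$ has such an extension. The extension binds no new variable of $Y'$, since $Y'\cap V(Q_2)\subseteq\mathrm{SBV}(Q_1)$. This proves the claim.

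The pair $(Q,Y)$ stems from a sub-pattern $P_1$ OPT $Q$ with $Y\subseteq V(P_1)$. By tameness and the claim, we may replace $Q$ by $Q^-$. The branches $b'$ of $Q^-$ have $N_{b'}=\emptyset$. By Lemma 2, the required formula is the disjunction of the $\theta_{b'}$, with the variables in $Y$ replaced according to $\mu$ and all others quantified. ∎

A multiplicity can involve arbitrarily many terms, and changes in different branches can cancel (Example 2). The next lemma shows that, in a local tame pattern, such cancellation takes place separately for each set of hidden values. Put $A_0=\mathrm{con}(P)\cup\mathrm{ran}(\mu)$. For a finite set $S$ of terms outside $A_0$, let $g_W(\mu,S)$ be the number of witnesses $(b,\nu)$ for $\mu$ in $W$ with $\mathrm{ran}(\nu)\setminus A_0=S$.

**Lemma 4.** *A tame pattern $P$ is $X$-local if and only if $g_W(\mu,S)=g_{W'}(\mu,S)$ for all $\mu$, all $S$ and all $W\equiv_K W'$, where $K=\mathrm{con}(P)\cup\mu(X)$.*

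*Proof.* For "if", sum over $S$. For "only if", fix $\mu$ and $W\equiv_K W'$, and let $U=(T_W\cup T_{W'})\setminus A_0$. Both counts vanish unless $S\subseteq U$.

Take a vector $\mathbf n=(n_t)_{t\in U}$ of positive integers. Give each $t\in U$ exactly $n_t$ *copies*: $t$ itself and $n_t-1$ fresh terms of the same kind. Each element of $A_0$ is its own only copy. Let $\kappa$ map each copy to its original.

Form $W_{\mathbf n}$ by replacing each triple of each document by all triples of copies. A copy of an IRI retrieves the document that its original retrieves, if any. Form $W'_{\mathbf n}$ in the same way. The context of a copy $s$ in $W_{\mathbf n}$ consists of the triples with subject $s$ that $\kappa$ maps into $C^W(\kappa s)$. Hence $\kappa$ maps $R_K(W_{\mathbf n})$ into $R_K(W)$, and $W_{\mathbf n}\equiv_K W'_{\mathbf n}$.

For copies $s$ and $t$, the atoms behave as follows in $W_{\mathbf n}$.

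- $T(s)$ holds exactly if $\kappa s\in T_W$.
- $E_e(s,t)$ holds exactly if $s=t$ and $e$ matches the empty walk, or $G_W$ has a nonempty walk from $\kappa s$ to $\kappa t$ that matches $e$.

So both $\kappa$ and the inclusion of the originals among the copies preserve atoms and fix $A_0$. By Lemma 3, the conditions imposed by $N_b$ have the same truth values in $W$ and in $W_{\mathbf n}$.

Whether $(b,\nu)$ is a witness in $W_{\mathbf n}$ therefore depends only on $b$, on $\kappa\circ\nu$, and on the partition of $Z_b$ into classes of equal $\nu$-value. It does not depend on $\mathbf n$. The number of mappings that share these data with a given $\nu$ is
$$\prod_{t\in S} n_t(n_t-1)\cdots(n_t-k_t+1),$$
where $S=\mathrm{ran}(\kappa\circ\nu)\setminus A_0$ and $k_t\ge1$ is the number of classes sent to $t$. The formula remains correct for vectors with some $n_t<k_t$, where it gives 0. Every monomial of this product contains exactly the indeterminates $n_t$ with $t\in S$. Consequently,
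$$\mathrm{card}^P_{W_{\mathbf n}}(\mu)=\sum_{S\subseteq U}h_S(\mathbf n),$$
where $h_S$ is a polynomial whose monomials contain exactly the indeterminates indexed by $S$, and $h_S(1,\dots,1)=g_W(\mu,S)$.

The same holds for $W'$, with polynomials $h'_S$. By $X$-locality, the two sums agree on all vectors of positive integers, so they are equal as polynomials. Comparing monomials gives $h_S=h'_S$ for every $S$. Evaluating at $(1,\dots,1)$ finishes the proof. ∎

Fix $\mu$ and $S$ with $\mathrm{dom}(\mu)\subseteq V(P)$ and $|S|\le|P|$, since otherwise there are no witnesses to count. Put $A=A_0\cup S$. The *tests* are the following statements:

- the atoms $T(a)$ and $E_e(a,a')$, for $a,a'\in A$ and subexpressions $e$ of $P$;
- the formulas of Lemma 3, for the branches with $V_b=\mathrm{dom}(\mu)$.

The truth values of the tests in $W$ determine $g_W(\mu,S)$. A *profile* assigns a truth value to every pair of a test and an index $i\in\{0,1\}$. The profile *of* $(W_0,W_1)$ records the truth value of each test in $W_i$.

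**Lemma 5.** *Let $P$ be tame and $K=\mathrm{con}(P)\cup\mu(X)$. From a profile one can construct a Boolean UC2RPQ $\Delta$ and a finite family of Boolean C2RPQs $\Gamma$ with the following properties.*

- (a) *If the profile is that of $(W^K,W)$ for some $W$, then $\Gamma\not\subseteq\Delta$ for some $\Gamma$ in the family.*
- (b) *If $\Gamma\not\subseteq\Delta$ for some $\Gamma$ in the family, then the profile is that of a pair $W_0\equiv_K W_1$.*
- (c) *$\Delta$ and any one $\Gamma$ can be written down in space exponential in $|P|$, and each disjunct of $\Delta$ has $O(|P|)$ atoms. If $P$ is OPT-free, the space is polynomial and each disjunct has at most three atoms.*

The proof is in Appendix A. We also use the following consequence of a bound of Figueira and Morvan [8, Section 3 and Appendix B].

**Fact 1.** *Containment $\Gamma\subseteq\Delta$ of UC2RPQs is decidable in space $(|\Gamma|+|\Delta|)^{O(k)}$, where $k$ is the largest number of atoms in a disjunct of $\Delta$.*

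*Proof (Theorem 1).* Let $P$ be tame. By Lemma 4 and (F1), $P$ fails to be $X$-local exactly if $g_{W^K}(\mu,S)\neq g_W(\mu,S)$ for some $\mu$, $S$ and $W$. Consider the following nondeterministic procedure.

1. Guess $\mu$ and $S$. Terms outside $\mathrm{con}(P)$ matter only up to a renaming that preserves their kind, so this takes polynomial space.
2. Guess a profile. By enumerating the branches and the mappings $\nu\colon Z_b\to A$, compute the two values of $g$ that the profile determines. Check that they differ.
3. Guess $\Gamma$ from the family of Lemma 5, and check that $\Gamma\not\subseteq\Delta$.

If $P$ is not $X$-local, some run accepts by Lemma 5(a). If some run accepts, $P$ is not $X$-local by Lemmas 5(b) and 4. By Lemma 5(c) and Fact 1, the procedure uses exponential space. For OPT-free $P$ there are only polynomially many tests, and it uses polynomial space. Savitch's theorem and Proposition 1 now give the upper bounds in (iii). The lower bounds are proved in Appendix B.

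Thus the first clause of Definition 4 is decidable. The other clauses recurse on proper sub-patterns, so being certified is decidable. By Lemma 1, every $X$-certified pattern is $X$-local, and Proposition 1 gives (i). Finally, a Web-safe tame pattern is $\emptyset$-local, and hence certified by the first clause. This gives (ii). ∎

## 6 Undecidability for General Patterns

We now show that Theorem 1(ii) cannot be extended to all patterns, whichever decidable condition is used.

**Theorem 2.** *In each of the following classes, the set of Web-safe patterns is undecidable and not recursively enumerable:*

- (i) *patterns $(A\text{ OPT }(B\text{ OPT }C))\text{ AND }U$, where $A,B,C$ are conjunctions of triple patterns and $U$ is a triple pattern;*
- (ii) *patterns built from triple patterns by OPT alone.*

The following lemma turns a question about unbound variables into one about Web-safeness.

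**Lemma 6.** *Let $M$ be Web-safe, and let $U=\langle ?u,h,c\rangle$ for IRIs $h$ and $c$. Each of the patterns $M$ AND $U$ and $M$ OPT $U$ is Web-safe if and only if every solution of $M$, over every WoLD, binds $?u$.*

*Proof.* Let $K=\mathrm{con}(M)\cup\{h,c\}$. By Proposition 1 and (F2), $M$ has the same result over any two WoLDs related by $\equiv_K$.

Suppose that every solution $\mu$ of $M$ binds $?u$. By (F3), $\mu(?u)\in R_K(W)$. So $\langle\mu(?u),h,c\rangle$ lies in $G_W$ exactly if it lies in $G_{W^K}$, and both patterns are $\emptyset$-local.

Suppose instead that a solution $\mu$ over $W$ leaves $?u$ unbound. Add a document with the triple $\langle t,h,c\rangle$, retrieved by a fresh IRI $t$. The new WoLD is related to $W$ by $\equiv_K$, so $\mu$ still solves $M$. Both patterns now have the solution $\mu\cup\{?u\mapsto t\}$, which by (F3) they do not have over $W$. ∎

We reduce from the word problem for finite semigroups.

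**Fact 2** (Gurevich [9]). *Given nonempty words $\ell_i,r_i$ ($0\le i\le m$) over a finite alphabet $\Lambda$, it is undecidable whether some interpretation of the letters in a finite semigroup satisfies $\ell_i=r_i$ for $1\le i\le m$ but not $\ell_0=r_0$.*

Call such an interpretation a *counterexample*. We may assume that the list of equations with $i\geq1$ is closed under exchanging the two sides. We regard the letters as IRIs and take further IRIs $b,c,h,n$. Two constructions connect semigroups and WoLDs.

First, given a WoLD $W$, let $N=\{t:\langle c,n,t\rangle\in G_W\}$. For a letter $s$, let
$$\hat s=\{(t,t')\in N^2:\langle t,s,t'\rangle\in G_W\}.$$
Extend this to words by composition. This interprets the letters in the finite semigroup of binary relations on $N$.

Second, given a counterexample, adjoin an identity to the semigroup and write $[v]$ for the value of a word $v$. Name the elements by IRIs, with $c$ naming the identity. The *Cayley WoLD* is specified by the triples $\langle t,s,t\cdot[s]\rangle$, $\langle c,n,t\rangle$ and $\langle c,b,c\rangle$, for all elements $t$ and letters $s$.

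*Proof (Theorem 2).* By Proposition 1, the patterns that are not Web-safe are recursively enumerable: one searches for a WoLD $W$ with $[\![P]\!]_W\ne[\![P]\!]_{W^{\mathrm{con}(P)}}$, where $\mathit{adoc}$ may be restricted to the finite set $T_W$. So it suffices to prove undecidability. We treat (i) here and (ii) in Appendix C.

For a word $v$, let $\mathrm{path}(\alpha,v,\beta)$ be the conjunction of the triple patterns that spell $v$ from $\alpha$ to $\beta$ through fresh variables, together with $\langle c,n,\gamma\rangle$ for every node $\gamma$ of this path, endpoints included. The endpoint values of its solutions are given by the relation $\hat v$. Writing $\wedge$ for AND, define
$$\begin{aligned}
A&=\mathrm{path}(c,\ell_0,?w)\wedge\textstyle\bigwedge_{i=1}^m\mathrm{path}(?x'_i,\ell_i,?y'_i),\\
B&=\langle c,n,?u\rangle\wedge\textstyle\bigwedge_{i=1}^m\mathrm{path}(?x_i,\ell_i,?y_i),\\
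C&=\mathrm{path}(c,r_0,?w)\wedge\textstyle\bigwedge_{i=1}^m\mathrm{path}(?x_i,r_i,?y_i),
\end{aligned}$$
and let $M=A$ OPT $(B$ OPT $C)$.

In each of $A,B,C$, every variable occurs in a conjunct with subject $c$. Listing these conjuncts first, we see from Lemma 1 that $A$, $B$, $C$ and then $M$ are $\emptyset$-local. By Lemma 6, $M$ AND $\langle ?u,h,c\rangle$ fails to be Web-safe exactly if the following holds.

> (∗) Over some WoLD, some solution $\mu$ of $A$ is compatible with no solution of $B$ OPT $C$.

We show that (∗) holds exactly if a counterexample exists. Note that $A$ shares no variable with $B$, and only $?w$ with $C$.

Assume (∗). Every solution of $B$ is compatible with a solution of $C$, since otherwise it would itself be a solution of $B$ OPT $C$ compatible with $\mu$. The $m+1$ displayed parts of $B$ have pairwise disjoint variables, and each has a solution because $A$ has one. So for $i\ge1$, every pair in $\hat\ell_i$ is the value of $(?x_i,?y_i)$ in some solution of $B$, and thus lies in $\hat r_i$. Since the list of equations is symmetric, $\hat\ell_i=\hat r_i$.

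The pair $(c,\mu(?w))$ lies in $\hat\ell_0$. Suppose that it also lies in $\hat r_0$. Take a solution of $B$ and a compatible solution of $C$. The part $\mathrm{path}(c,r_0,?w)$ shares no variable with $B$ or with the rest of $C$, so we may reassign its variables in such a way that $?w$ has the value $\mu(?w)$. This gives a solution of $B$ OPT $C$ compatible with $\mu$, a contradiction. Hence $\hat\ell_0\ne\hat r_0$, and we have a counterexample.

Conversely, consider the Cayley WoLD of a counterexample. Here $A$ has a solution $\mu$, and $\mu(?w)=[\ell_0]$. Every solution of $B$ is compatible with a solution of $C$, and all solutions of $C$ map $?w$ to $[r_0]\neq[\ell_0]$. So (∗) holds. ∎

Theorems 1 and 2 locate the boundary of decidability in two respects.

**Corollary 1.** *For the patterns built from PP patterns with a given subset of the operators AND, UNION and OPT, Web-safeness is decidable if and only if the subset omits OPT. For the graph patterns with at most $k$ occurrences of OPT, it is decidable if and only if $k\le1$.*

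## 7 Concluding Remarks and Future Work

The question of Hartig and Pirrò has a negative answer for their full language and a positive answer for tame patterns. On tame patterns, being certified coincides with being Web-safe. On the other patterns it is only sufficient, and by Theorem 2 every decidable sufficient condition misses some Web-safe pattern.

Three questions remain. First, we have not determined the exact complexity for well-designed patterns, for which Theorem 1 gives PSpace-hardness and membership in ExpSpace. Second, Lemma 4 relies on multiplicities, so queries with DISTINCT need a different argument. Third, the algorithm in Proposition 1 crawls all reachable documents, and it would be useful to know how few lookups suffice for a given Web-safe pattern.

## Appendix A. Proof of Lemma 5

We encode two WoLDs in one labelled graph.

### A.1 Construction

Let $\Sigma$ consist of the IRIs in $\mathrm{con}(P)$ and one symbol $\circ$, which stands for all other predicates. The edge labels are $\sigma^0$ and $\sigma^1$ for $\sigma\in\Sigma\cup\{\tau\}$, where $\tau$ is a new symbol, and a marker $m_a$ for each $a\in A$. A *data edge* is an edge labelled $\sigma^j$ with $\sigma\in\Sigma$. *View $i$* of a graph consists of the edges whose label carries a superscript $j\le i$. Marker edges belong to neither view.

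For a test $\varphi$ and $i\in\{0,1\}$, obtain $\varphi^i$ as follows.

- Replace each parameter $a\in A$ by a variable $x_a$.
- Read $E_e$ as a path atom over the data edges of view $i$, ignoring superscripts. A negated set $!(u_1|\dots|u_n)$ stands for $\Sigma\setminus\{u_1,\dots,u_n\}$.
- Read $T(\alpha)$ as "$\alpha$ is incident with an edge of view $i$". This is one path atom with a fresh quantified variable.

A query $\Gamma$ in the family is the existential closure of a conjunction with two kinds of conjuncts. It has an $m_a$-loop at $x_a$ for each $a\in A$. It also has one chosen disjunct of $\varphi^i$ for each pair $(\varphi,i)$ that the profile declares true, with quantified variables renamed apart.

The query $\Delta$ has the disjuncts below. In each of them, we add an $m_a$-loop at every $x_a$ that it mentions and take the existential closure.

- **(D1)** Every disjunct of $\varphi^i$, for each pair $(\varphi,i)$ declared false.
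- **(D2)** For distinct $a,a'\in A$: some node has both an $m_a$-loop and an $m_{a'}$-loop.
- **(D3)** For each $a\in A$ that is not an IRI: a data edge leaves $x_a$.
- **(D4)** For each $a\in K$: from $x_a$ there is a forward walk of zero or more data edges with superscript 0, followed by a data edge with superscript 1.
- **(D5)** For each IRI $a\in\mathrm{con}(P)$ with $(T(a),i)$ declared false: some edge is labelled $a^j$ with $j\le i$.

Part (c) follows from Lemma 3, since there are at most exponentially many tests. If $P$ is OPT-free, there are polynomially many tests. Each is then a single atom, to which at most two marker loops are added.

### A.2 Proof of (a)

Let $W_0=W^K$ and $W_1=W$. Define a graph $H$ with node set $T_W\cup A$. Each triple $\langle s,p,t\rangle\in G_W$ gives an edge from $s$ to $t$. Its symbol is $p$ if $p\in\mathrm{con}(P)$, and $\circ$ otherwise. Its superscript is 0 if the triple lies in $G_{W_0}$, and 1 otherwise. Add a $\tau^i$-loop at each element of $T_{W_i}$, and an $m_a$-loop at each $a\in A$.

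On the nodes of $H$, every atom has the same truth value in $W_i$ as its translation has in view $i$. By Lemma 2, the quantifiers of a test need only range over these nodes. So $\varphi^i$ holds under $x_a\mapsto a$ exactly if $\varphi$ holds in $W_i$. Hence $H$ satisfies some $\Gamma$ and no disjunct (D1).

The disjuncts (D2) and (D3) fail by construction. (D4) fails because a forward walk of data edges from $K$ stays in $R_K(W)$, and all triples of $G_W$ with a subject in this set lie in $G_{W_0}$. (D5) fails because the predicates of $G_{W_i}$ belong to $T_{W_i}$. Thus $\Gamma\not\subseteq\Delta$.

### A.3 Proof of (b)

Let $H$ be a finite graph that satisfies $\Gamma$ but not $\Delta$, and fix a match of $\Gamma$. By (D2), the nodes matched by the variables $x_a$ are distinct. Identify the node of $x_a$ with $a$, and all other nodes with fresh IRIs. By $\Gamma$ and (D1), each $\varphi^i$ has its declared truth value under $x_a\mapsto a$.

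Take one more fresh IRI $o$. Let $G_i$ be the set of triples given by the data edges of view $i$, with $\circ$ read as $o$. By (D3), their subjects are IRIs. Let $J_i$ be the set of nodes incident with an edge of view $i$.

Let $W_i$ be specified by $G_i$, with one more document that holds $\langle o,o,t\rangle$ for all $t\in J_i$. This document is retrieved by a fresh IRI other than $o$. Then $G_{W_i}=G_i$. If an IRI $a\in\mathrm{con}(P)$ is a predicate in $G_i$, then $(T(a),i)$ is declared true by (D5), so $a\in J_i$. Hence $T_{W_i}=J_i\cup\{o\}$ if $J_i\ne\emptyset$, and $T_{W_i}=\emptyset$ otherwise.

On the nodes of $H$, every atom therefore has the same truth value in $W_i$ as its translation has in view $i$. By Lemma 2, the only other value that a quantified variable of a test can take in $W_i$ is $o$, and only if $J_i\neq\emptyset$. The true atoms with $o$ as an argument are $T(o)$, and $E_e(o,o)$ for expressions $e$ that match the empty walk. They remain true when $o$ is replaced by a fixed element of $J_i$. Thus every test has its declared value in $W_i$.

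Finally, each element of $R_K(W_0)$ is either $o$ or a node reachable from $K$ along data edges with superscript 0. The context of $o$ is empty in both WoLDs. By (D4), no data edge with superscript 1 leaves any of the other elements. Hence $W_0\equiv_K W_1$. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 1

### B.1 ExpSpace-Hardness

Containment $Q_1\subseteq Q_2$ of conjunctive regular path queries is ExpSpace-hard even if every atom is labelled by a single letter or by an expression $(s_1|\dots|s_k)^*$ [7, Theorem 11]. We may assume that the queries are Boolean, by marking each output position with a loop that carries a fresh letter. We may also assume that their variables are disjoint.

Let $\Lambda$ be their alphabet, regarded as a set of IRIs, and let $c,h,n$ be fresh IRIs. Let $f$ be the alternative of all elements of $\Lambda\cup\{n\}$. For $j=1,2$, let $A_j$ be the conjunction of

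- $\langle c,n,c\rangle$,
- $\langle c,f^*,?x\rangle$ for each variable $?x$ of $Q_j$, and
- the atoms of $Q_j$, read as PP patterns.

Put $M=A_1$ OPT $A_2$, and let $?u$ be a variable of $Q_2$.

If $\langle c,n,c\rangle\notin G_W$, then $M$ has no solutions. Otherwise, let $H_W$ be the graph whose nodes are the terms reachable from $c$ along $f$-edges, and whose edges are the $\Lambda$-triples of $G_W$ between these nodes. All its nodes lie in $T_W$. So the solutions of $A_j$ are exactly the matches of $Q_j$ in $H_W$, each with multiplicity 1. Neither the case distinction nor $H_W$ changes when $W$ is replaced by $W^{\mathrm{con}(M)}$. Hence $M$ is Web-safe.

Every finite nonempty $\Lambda$-labelled graph is isomorphic to some $H_W$: name one node $c$ and add $n$-edges from it to all nodes. A solution of $M$ with $?u$ unbound exists exactly if $H_W$ satisfies $Q_1$ but not $Q_2$. By Lemma 6, each of the patterns $M$ AND $\langle ?u,h,c\rangle$ and $M$ OPT $\langle ?u,h,c\rangle$ is Web-safe exactly if $Q_1\subseteq Q_2$. The first has one OPT, and the second is weakly well-designed. ∎

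### B.2 PSpace-Hardness

It is PSpace-hard to decide whether a regular expression $e$ over $\Lambda$ denotes $\Lambda^*$ [17]. We may assume that $e$ does not use the symbol for the empty language. Take fresh IRIs $a,b,d,h,z$. Write $e$ as a PP expression, with $z^*$ in place of any symbol for the empty word. With $\Lambda$ also denoting the alternative of all letters, let
$$P=\langle a,\;d/\Lambda^*/d,\;b\rangle\ \text{ AND }\ \langle a,\;((d/e/d)\,|\,({}^\wedge h/h))^*,\;b\rangle .$$

Suppose that $e$ is universal. Whenever the first operand has a solution, the second has one too, with multiplicity 1. So $P$ has the same result as its first operand. That result counts the pairs $(t,t')$ with $\langle a,d,t\rangle,\langle t',d,b\rangle\in G_W$ that are joined by a forward $\Lambda$-walk. This number depends only on reachable triples, so $P$ is Web-safe.

Suppose that $e$ misses a word $v\in\Lambda^*$. Let $W$ consist of a path from $a$ to $b$ that spells $dvd$ through fresh IRIs, together with $\langle t,h,a\rangle$ and $\langle t,h,b\rangle$ for a further fresh IRI $t$. Then $P$ has a solution over $W$. In $W^{\mathrm{con}(P)}$ only the path remains, and the second operand has no solution. So $P$ is not Web-safe. ∎

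## Appendix C. Proof of Theorem 2(ii)

We keep the notation introduced after Fact 2. For a single IRI $s$ and a nonempty word $v$, define
$$\mathrm{ch}(\alpha,s,\beta)=\langle\alpha,s,\beta\rangle,\qquad \mathrm{ch}(\alpha,sv,\beta)=\langle\alpha,s,?t\rangle\text{ OPT }\mathrm{ch}(?t,v,\beta),$$
where $?t$ is fresh. Suppose that, from a given start term, every walk along a proper prefix of the word can be continued with the next letter. By induction on the word, the solutions of the chain with this start term are then exactly the complete walks. In this case we say that the chain *does not get stuck*.

Let $I=\mathrm{ch}(c,b\ell_0,?w)$ and $F=\mathrm{ch}(c,br_0,?w)$. A *check* is a pattern $L$ OPT $(Q$ OPT $F)$, where $(L,Q)$ is one of the following pairs.

| | $L$ | $Q$ | for |
|---|---|---|---|
| 1 | $\langle c,b,?u\rangle$ | $\langle c,n,?u\rangle$ | |
| 2 | $\langle c,n,?u\rangle$ | $\langle ?u,s,?y\rangle$ | $s\in\Lambda$ |
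| 3 | $\langle c,n,?u\rangle$ OPT $\langle ?u,s,?y\rangle$ | $\langle c,n,?y\rangle$ | $s\in\Lambda$ |
| 4 | $\langle c,n,?u\rangle$ OPT $\mathrm{ch}(?u,\ell_i,?y)$ | $\mathrm{ch}(?u,r_i,?y)$ | $1\le i\le m$ |

Let $C_1,\dots,C_k$ be the checks, with all variables other than $?u$ and $?w$ renamed apart. Put
$$M=(\cdots(I\text{ OPT }C_1)\cdots)\text{ OPT }C_k .$$

By Lemma 1, a chain that starts at $c$ is $\emptyset$-local, and a chain that starts at $?u$ is $\{?u\}$-local. So each $L$ is $\emptyset$-local with $?u\in\mathrm{SBV}(L)$, and each $Q$ OPT $F$ is $\{?u\}$-local. Hence every check is $\emptyset$-local, and so is $M$.

Every solution of a check binds $?u$, and $?u$ does not occur in $I$. By Lemma 6, the OPT-only pattern $M$ OPT $\langle ?u,h,c\rangle$ fails to be Web-safe exactly if the following holds.

> (∗∗) Over some WoLD, some solution $\mu$ of $I$ is compatible with no solution of any check.

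Assume (∗∗). The pattern $I$ shares only $?w$ with the checks. So in each check, every solution of $L$ is compatible with a solution of $Q$. Otherwise it would be a solution of the check that leaves $?w$ unbound, and hence be compatible with $\mu$.

Rows 1 to 3 now give three properties:

- every $b$-successor of $c$ lies in $N$;
- every element of $N$ has an $s$-successor for each letter $s$;
- all these successors lie in $N$.

Thus $I$, $F$ and the chains that start in $N$ do not get stuck. Row 4 then gives $\hat\ell_i\subseteq\hat r_i$ for $i\ge1$, and equality follows by symmetry.

Moreover, $\mu$ binds $?w$, and $(t,\mu(?w))\in\hat\ell_0$ for some $b$-successor $t$ of $c$. If this pair were in $\hat r_0$, then $F$ would have a solution that maps $?w$ to $\mu(?w)$. Its union with $\{?u\mapsto t\}$ would be a solution of the check in row 1 compatible with $\mu$, a contradiction. So $\hat\ell_0\ne\hat r_0$, and we have a counterexample.

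Conversely, consider the Cayley WoLD of a counterexample. No chain gets stuck, $F$ has a solution, and in each check every solution of $L$ is compatible with a solution of $Q$. So every solution of every check maps $?w$ to $[r_0]$. The solution of $I$ maps $?w$ to $[\ell_0]\ne[r_0]$, and (∗∗) holds. Undecidability now follows from Fact 2. ∎
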